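\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Bd}{\mathfrak B}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\logit}{logit}

\title{A short proof of anytime-valid off-policy confidence bands\\ for contextual bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data logged by a contextual bandit algorithm can be used to learn about a policy that was never run. Waudby-Smith, Wu, Ramdas, Karampatziakis, and Mineiro gave an explicit confidence band for the reward distribution of such a policy, valid at all times and all quantiles, under adaptive logging and with unbounded importance weights. We give a short, self-contained proof of their theorem with its constants. The proof uses a product of uncentered weighted indicators. This product increases with the threshold, so thresholds can be compared before any variance term appears, and the inequality $\log(1+u)\ge u-u^2/2$ then replaces the whole sub-gamma analysis. The resulting boundary is strictly smaller than the original one, and the argument covers distributions with atoms. We also prove the same authors' two theorems on policy values, and obtain a band of the same order without any grid.
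\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In each round $t$ of a contextual bandit experiment, a learner sees a context $X_t$, draws an action $A_t$ from a logging policy $h_t(\cdot\mid X_t)$, and receives a reward $R_t$. Off-policy evaluation asks what the rewards would have looked like under another policy $\pi$. Since such experiments are monitored as they run, one wants error bounds that hold at every sample size at once.

Waudby-Smith et al.~\cite{wwrkm} prove three theorems of this kind. They concern a constant policy value, a time-varying policy value, and the entire cumulative distribution function (CDF) of the reward. The third is the only one with a long proof, and we take it as the main theorem. We prove the other two as well.

\subsection{Off-policy data and confidence sequences}

Let $\Hcal_t:=\sigma((X_i,A_i,R_i)_{i\le t})$. The policy $h_t$ is predictable, meaning $\Hcal_{t-1}$-measurable, and $\pi$ is absolutely continuous with respect to it. Write $w_t(x,a):=\pi(a\mid x)/h_t(a\mid x)$ for the density and $w_t:=w_t(X_t,A_t)$ for the importance weight. The only property of the data that we use is the change of measure
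\begin{equation}\label{eq:iw}
\EE\bigl[w_t\,g(X_t,A_t,R_t)\mid\Hcal_{t-1}\bigr]=\EE_\pi\bigl[g(X_t,A_t,R_t)\mid\Hcal_{t-1}\bigr]
\end{equation}
for predictable $g\ge0$. The subscript $\pi$ indicates that $A_t$ is drawn from $\pi(\cdot\mid X_t)$, with the law of $X_t$ unchanged.

Fix $\alpha\in(0,1)$. A lower $(1-\alpha)$-confidence sequence (CS) for parameters $(\theta_t)$ is an adapted process $(L_t)$ with $\PP(\forall t,\ \theta_t\ge L_t)\ge1-\alpha$. A time-uniform confidence band makes such a guarantee for all quantiles simultaneously.

\subsection{Desiderata for a simpler proof}

We hold the proof to three requirements.
\begin{enumerate}
\item \textbf{Same hypotheses:} logging may be adaptive, and no bound or further moment condition is placed on the weights.
\item \textbf{Same constants:} the boundary must be no larger than that of \cite{wwrkm} at any time, quantile, or confidence level.
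\item \textbf{Self-contained:} no concentration result other than Ville's inequality is quoted.
\end{enumerate}

\paragraph{Why work with uncentered products?}
The proof in \cite{wwrkm} treats the centered sum of weighted indicators at level $p$ as a sub-gamma process with scale $p$. That scale must then be carried through the tuning of each linear boundary, the estimates on each epoch, and the rounding of $p$. We start from $\prod_i(1+\lambda w_i\ind\{R_i\le r\})$. It increases with $r$, so changing the threshold is a factor-by-factor comparison. Each factor is at least one, so its logarithm has a quadratic lower bound for every $\lambda>0$, and no scale parameter arises.

\subsection{Outline and contributions}

Section~\ref{sec:warmup} states the two theorems on policy values. Their original proofs are already short, and ours are condensed versions of the same arguments. Our contribution is the proof of Theorem~\ref{thm:cdf} in Section~\ref{sec:cdf}, which gives the CDF band and sharpens it. Section~\ref{sec:summary} shows that the remaining union bound can also be dropped if one accepts a different boundary. All proofs are in Appendix~\ref{sec:proofs}.

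\subsection{Related work}

Product martingales for off-policy means appear in Karampatziakis et al.~\cite{kmr}. Sakhi et al.~\cite{sakhi} use the uncentered product, and its second-moment relaxation, to bound a policy value from iid data at a fixed sample size; see also Haddouche and Sakhi~\cite{haddouche}. Clerico et al.~\cite{cfr} use monotonicity of betting wealth in the threshold to obtain bands from bounded iid data. Our proof combines these two ideas. The grid and error allocation in our union bound are those of \cite{wwrkm}, who adapted the double stitching of Howard and Ramdas~\cite{hr}. They can be read off from the formula being proved. Other time-uniform bands \cite{mh,hzr} are discussed in Section~\ref{sec:cdf}.

\subsection{Notation: test supermartingales and Ville's inequality}

A \emph{test supermartingale} is a nonnegative $(\Hcal_t)$-supermartingale $M$ with $M_0=1$. A running product of nonnegative adapted factors with conditional means at most one is an example. By Tonelli's theorem, averaging a jointly measurable family of test supermartingales against a fixed probability distribution gives another; this is the method of mixtures \cite{robbins}. Ville's inequality \cite{ville} states that every test supermartingale satisfies
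\[
\PP(\exists t:\ M_t\ge c)\le1/c\qquad\text{for all }c>0.
\]
We write $\logit p:=\log(p/(1-p))$ and set $\sup\emptyset:=-\infty$.

\section{Warmup: Constant and time-varying policy values}\label{sec:warmup}

In this section $R_t\in[0,1]$ and $\nu_t:=\EE_\pi(R_t\mid\Hcal_{t-1})$. Take a predictable reward model $\widehat r_t(x,a)\in[0,1]$ and a predictable truncation level $k_t\in[0,\infty)$. Put $g_t(x,a):=\widehat r_t(x,a)\wedge(k_t/w_t(x,a))$, with $g_t:=0$ where $w_t(x,a)=0$. The doubly robust pseudo-outcome is
\[
\phi_t:=w_t\bigl(R_t-g_t(X_t,A_t)\bigr)+\int g_t(X_t,a)\,\pi(\mathrm da\mid X_t).
\]
We have $0\le w_tg_t\le k_t$, and by \eqref{eq:iw} the two terms containing $g_t$ cancel in conditional mean. Hence
\begin{equation}\label{eq:phi}
\phi_t\ge-k_t\qquad\text{and}\qquad\EE(\phi_t\mid\Hcal_{t-1})=\nu_t.
\end{equation}

\begin{theorem}[Betting CS; Theorem 1 of \cite{wwrkm}]\label{thm:bet}
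Suppose that $\nu_t=\nu$ is constant. For each $\nu'\in[0,1]$, let $\lambda_t(\nu')\in[0,(\nu'+k_t)^{-1})$ be predictable. Then
\[
L_t:=\inf\Bigl\{\nu'\in[0,1]:\ \prod_{i=1}^t\bigl[1+\lambda_i(\nu')(\phi_i-\nu')\bigr]<1/\alpha\Bigr\}
\]
is a lower $(1-\alpha)$-CS for $\nu$.
\end{theorem}

When $\nu_t$ varies, the target is $\widetilde\nu_t:=t^{-1}\sum_{i\le t}\nu_i$. Fix $k_t=k$ and let $\xi_t:=\phi_t/(1+k)$. Choose $\widehat\xi_0\in[0,(1+k)^{-1}]$, and set
\[
\widehat\xi_t:=\Bigl(\frac1t\sum_{i=1}^t\xi_i\Bigr)\wedge\frac1{1+k},\qquad
S_t(\nu'):=\sum_{i=1}^t\xi_i-\frac{t\nu'}{1+k},\qquad
V_t:=\sum_{i=1}^t(\xi_i-\widehat\xi_{i-1})^2.
\]

\begin{theorem}[Empirical Bernstein CS; Theorem 2 of \cite{wwrkm}]\label{thm:eb}
For $\rho>0$, define
\[
M_t^{\mathrm{EB}}(\nu'):=\frac{\rho^\rho e^{-\rho}}{\Gamma(\rho)-\Gamma(\rho,\rho)}\cdot
\frac{{}_1F_1\bigl(1,\,V_t+\rho+1,\,S_t(\nu')+V_t+\rho\bigr)}{V_t+\rho},
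\]
where ${}_1F_1$ is Kummer's function and $\Gamma(\cdot,\cdot)$ is the upper incomplete gamma function. Then $M_t^{\mathrm{EB}}(\widetilde\nu_t)$ is a test supermartingale, and $\inf\{\nu'\in[0,1]:M_t^{\mathrm{EB}}(\nu')<1/\alpha\}$ is a lower $(1-\alpha)$-CS for $\widetilde\nu_t$.
\end{theorem}

As in \cite{wwrkm,thomas}, the upper CSs come from applying these statements to $1-R_t$ and $1-\widehat r_t$.

\section{A time-uniform band for the off-policy CDF}\label{sec:cdf}

Rewards are now real-valued. As in \cite[Section 4]{wwrkm}, their off-policy distribution is fixed, so that $\PP_\pi(R_t\le r\mid\Hcal_{t-1})=F(r)$ for a CDF $F$. Define
\[
\widehat F_t(r):=\frac1t\sum_{i=1}^tw_i\ind\{R_i\le r\},\qquad
W_t(r):=\sum_{i=1}^tw_i^2\ind\{R_i\le r\},
\]
along with $\overline w_t:=t^{-1}\sum_{i\le t}w_i$ and $\overline W_t:=1\vee\sum_{i\le t}w_i^2$. Following \cite{hr}, the upper and lower quantiles are
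\[
Q(p):=\sup\{r:F(r)\le p\},\qquad Q^-(p):=\sup\{r:F(r)<p\}.
\]
The same formulas with $\widehat F_t$ define $\widehat Q_t$ and $\widehat Q_t^-$ at every real level. For $p\in(0,1)$ and $v\ge1$, let
\begin{align*}
\overline q(p,v)&:=\logit^{-1}\bigl(\logit p+4\sqrt{e/v}\bigr),\\
\ell(p,v)&:=2\log(\log v+1)+2\log\Bigl(\Bigl|\Bigl\lceil\frac{\sqrt v\,\logit p}{4}\Bigr\rceil\Bigr|\vee1\Bigr)+\log\frac{7.06}{\alpha}.
\end{align*}
With $\overline q$ and $\ell$ evaluated at $(p,\overline W_t)$, the boundary of \cite{wwrkm} is
\begin{equation}\label{eq:boundary}
\Bd_t(p):=\overline q-p+\frac{\sqrt{2.13\,\ell\,\overline W_t+1.76\,\overline q^{\,2}\ell^2}+1.33\,\overline q\,\ell}{t}.
\end{equation}

\begin{theorem}[Off-policy CDF band; Theorem 3 of \cite{wwrkm}, sharpened]\label{thm:cdf}
With probability at least $1-\alpha$, for all $t\ge1$, all $p\in(0,1)$, all $r$ with $F(r)\le p$, and all $v\ge W_t(r)\vee1$,
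\begin{equation}\label{eq:main}
\widehat F_t(r)<\overline q(p,v)+\frac{\sqrt{2.13\,\ell(p,v)\,v}}{t}.
\end{equation}
Consequently,
\begin{align}
\PP\Bigl(\forall t\ge1,\ p\in(0,1):\ Q(p)\le\widehat Q_t^-\bigl(p+\Bd_t(p)\bigr)\Bigr)&\ge1-\alpha,\label{eq:upper}\\
\PP\Bigl(\forall t\ge1,\ p\in(0,1):\ \widehat Q_t\bigl(p+\overline w_t-1-\Bd_t(1-p)\bigr)\le Q^-(p)\Bigr)&\ge1-\alpha.\label{eq:lower}
\end{align}
The inequalities between quantiles may be taken to be strict whenever the true quantile is not an atom of $F$. All of this remains true if the terms with coefficients $1.76$ and $1.33$ are deleted from \eqref{eq:boundary}.
\end{theorem}

The proof is in Appendix~\ref{proof:cdf}. In \eqref{eq:main}, the number $v$ may be chosen after seeing the data, and it need only dominate the squared weights of the rewards at or below $r$. The original band corresponds to $v=\overline W_t$.

\begin{remark}[Ties and clipped levels]
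The statement printed in \cite{wwrkm} has strict inequalities throughout and clips the empirical levels at $0$ and $1$. Neither can be kept literally, even when all weights equal one. If $R_t\equiv0$, then $Q(1/2)=0=\widehat Q_t^-(1/2+\Bd_t(1/2))$ for large $t$, so strictness can fail at an atom. If the rewards are uniform on $[0,1]$, then $\Bd_1(p)>1$ and $\widehat Q_1^-(1)=R_1$, so the clipped bound would assert that $p<R_1$ for every $p\in(0,1)$. A clipped level must therefore be read as giving no bound. Under that reading, \eqref{eq:upper} and \eqref{eq:lower} imply the clipped statements, with strict inequalities for every continuous $F$.
\end{remark}

\paragraph{Comparison with prior work.}
The only earlier proof of the boundary \eqref{eq:boundary} that we know of is the original one. Later papers establish different bands.

\begin{itemize}
\item \textbf{WWRKM24:} The proof in \cite{wwrkm} derives an empirical Bernstein supermartingale from an inequality of Fan et al.~\cite{fan} and converts it to sub-gamma form using \cite{chernoff}. It then inverts the sub-gamma cumulant function at each grid point and bounds the resulting lines through two further lemmas. Table~\ref{tab:compare} shows which ingredients remain here.

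\item \textbf{CFR25:} Clerico et al.~\cite{cfr} combine coin betting, a regret bound, and a PAC-Bayes inequality over thresholds. Their observations are bounded and iid, which excludes the weights considered here.

\item \textbf{MH23 \& HZR26:} Mineiro and Howard~\cite{mh} and Hultberg et al.~\cite{hzr} allow unbounded weights and also let the distribution change over time, which we do not. The first paper discretizes the reward axis, and its width guarantee depends on the smoothness of the distribution. The second uses a search tree built from the data. Its band involves a threshold-dependent sum of squared weights, as \eqref{eq:main} does, together with the depth of the tree.
\end{itemize}

\begin{table}[!htbp]
\caption{Ingredients of the two proofs of the off-policy CDF band.}
\label{tab:compare}
\centering
\begin{tabular}{|l|c|c|}
\hline
 & WWRKM24 & Appendix~\ref{proof:cdf}\\
\hline
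Ville's inequality & \checkmark & \checkmark\\
Union bound and rounding on a logit grid & \checkmark & \checkmark\\
$\log(1+u)\ge u-u^2/2$ for $u\ge0$ & & \checkmark\\
Fan's inequality and the empirical Bernstein lemma & \checkmark & \\
Conversion to a sub-gamma process & \checkmark & \\
Inversion of the sub-gamma cumulant function & \checkmark & \\
Epoch estimates with a level-dependent scale & \checkmark & \\
\hline
\end{tabular}
\end{table}

\section{Summary \& extensions}\label{sec:summary}

The off-policy CDF band follows from one family of products and a pathwise lower bound on them, inequality \eqref{eq:key} below. The union bound serves only to turn that inequality into the particular formula \eqref{eq:boundary}.

\paragraph{A band without a grid.}
One can instead integrate \eqref{eq:key}, in the spirit of the continuous union bound of \cite{cfr}. This leaves no epochs and no rounding term.

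\begin{proposition}\label{prop:mix}
In the setting of Section~\ref{sec:cdf}, with probability at least $1-\alpha$, for all $t\ge1$ and all real $r$,
\[
\widehat F_t(r)-F(r)<\frac1t\sqrt{2v\log\frac{5t\sqrt v}{\alpha}},\qquad\text{where }v:=1+W_t(r).
\]
\end{proposition}

When $\overline W_t=O(t)$, this has the rate $O(\sqrt{\log t/t})$ stated in \cite{wwrkm}. It does not imply Theorem~\ref{thm:cdf}, which has only an iterated logarithm at $p=1/2$.

\appendix

\section{Proofs of the main results}\label{sec:proofs}

\subsection{An elementary lemma}

Part (a) below is standard and is the only part needed for Theorem~\ref{thm:cdf}. Part (b) is due to Fan et al.~\cite{fan} and is used only for Theorem~\ref{thm:eb}.

\begin{lemma}\label{lem:log}
\textup{(a)} If $y\ge0$ and $\lambda\ge0$, then $1+\lambda y\ge e^{\lambda y-\lambda^2y^2/2}$.

\noindent\textup{(b)} If $y\ge-1$ and $0\le\lambda<1$, then $1+\lambda y\ge e^{\lambda(y+y^2)}(1-\lambda)^{y^2}$.
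\end{lemma}

\begin{proof}
We have $\lambda y-\log(1+\lambda y)=y^2\int_0^\lambda\frac{s}{1+sy}\dd s$. The denominator is at least $1$ in case (a) and at least $1-s$ in case (b). So the integral is at most $\lambda^2/2$ or $-\lambda-\log(1-\lambda)$, respectively.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bet}}

At $\nu'=\nu$, each factor of the product is positive and has conditional mean one, by \eqref{eq:phi}. If $\nu<L_t$ for some $t$, then this product reaches $1/\alpha$. By Ville's inequality, that has probability at most $\alpha$.\qed

\subsection{Proof of Theorem~\ref{thm:eb}}

We use the gamma mixture of \cite{hrms,wwrkm}. Let $y_t:=\xi_t-\widehat\xi_{t-1}$ and $m_t:=\EE(y_t\mid\Hcal_{t-1})$. By \eqref{eq:phi}, $y_t\ge-1$ and $S_t:=S_t(\widetilde\nu_t)=\sum_{i\le t}(y_i-m_i)$. For $\lambda\in[0,1)$, put
\[
N_t(\lambda):=e^{\lambda(S_t+V_t)}(1-\lambda)^{V_t}.
\]
Lemma~\ref{lem:log}(b) bounds $N_t(\lambda)/N_{t-1}(\lambda)$ by $(1+\lambda y_t)e^{-\lambda m_t}$, whose conditional mean is $(1+\lambda m_t)e^{-\lambda m_t}\le1$. Thus $N(\lambda)$ is a test supermartingale. For $a>0$, expanding the exponential gives
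\[
I(a,z):=\int_0^1e^{\lambda z}(1-\lambda)^{a-1}\dd\lambda=\sum_{n\ge0}\frac{z^n}{a(a+1)\cdots(a+n)}=\frac{{}_1F_1(1,a+1,z)}{a}.
\]
The substitution $s=\rho(1-\lambda)$ gives $I(\rho,\rho)=e^\rho\rho^{-\rho}(\Gamma(\rho)-\Gamma(\rho,\rho))$. Hence
\[
M_t^{\mathrm{EB}}(\widetilde\nu_t)=\frac{I(V_t+\rho,\,S_t+V_t+\rho)}{I(\rho,\rho)}=\int_0^1N_t(\lambda)\,\frac{e^{\lambda\rho}(1-\lambda)^{\rho-1}}{I(\rho,\rho)}\dd\lambda
\]
is a test supermartingale. It reaches $1/\alpha$ whenever $\widetilde\nu_t$ lies below the stated infimum, so Ville's inequality gives the CS.\qed

\subsection{Proof of Theorem~\ref{thm:cdf}}\label{proof:cdf}

\paragraph{Step 1: A product that controls every threshold below a given level.}
For $\lambda,q>0$, let
\[
M_t(\lambda,q):=e^{-\lambda tq}\prod_{i=1}^t\bigl(1+\lambda w_i\ind\{F(R_i)\le q\}\bigr).
\]
The set $\{r:F(r)\le q\}$ is empty or an increasing union of half-lines of $F$-mass at most $q$, so its own mass is at most $q$. By \eqref{eq:iw}, each bracket has conditional mean at most $1+\lambda q\le e^{\lambda q}$. Thus $M(\lambda,q)$ is a test supermartingale.

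If $F(r)\le q$, then $R_i\le r$ implies $F(R_i)\le q$. With Lemma~\ref{lem:log}(a), this gives, for every such $r$,
\begin{equation}\label{eq:key}
M_t(\lambda,q)\ \ge\ e^{-\lambda tq}\prod_{i=1}^t\bigl(1+\lambda w_i\ind\{R_i\le r\}\bigr)
\ \ge\ \exp\Bigl\{\lambda t\bigl(\widehat F_t(r)-q\bigr)-\frac{\lambda^2}{2}W_t(r)\Bigr\}.
\end{equation}

\paragraph{Step 2: Reading off the boundary.}
For integers $k\ge0$ and $j\in\ZZ$, set
\[
L_{kj}:=\log\frac{7.06\,(k+1)^2(|j|\vee1)^2}{\alpha},\qquad
q_{kj}:=\logit^{-1}(4je^{-k/2}),\qquad
\lambda_{kj}:=\sqrt{\frac{2L_{kj}}{e^{k+1/2}}}.
\]
Since $\zeta(2)(1+2\zeta(2))=7.056\ldots$, we have $\sum_{k,j}e^{-L_{kj}}\le\alpha$. By Ville's inequality and a union bound, with probability at least $1-\alpha$ we have $M_t(\lambda_{kj},q_{kj})<e^{L_{kj}}$ for all $t,k,j$. Work on this event.

Given $t,p,r,v$ as in the theorem, take $k:=\lfloor\log v\rfloor$ and $j:=\lceil e^{k/2}\logit(p)/4\rceil$, and drop the subscripts. Since $v/e<e^k\le v$,
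\[
p\le q\le\overline q(p,v)\qquad\text{and}\qquad L\le\ell(p,v).
\]
The first holds because rounding raises $\logit p$ by at most $4e^{-k/2}$. The second holds because $k\le\log v$ and, for each real $z$, $|\lceil cz\rceil|$ is nondecreasing in $c\ge0$. As $F(r)\le q$ and $W_t(r)\le v$, inequality \eqref{eq:key} yields
\[
t\bigl(\widehat F_t(r)-q\bigr)<\frac L\lambda+\frac{\lambda v}2
=\sqrt{2Lv}\,\cosh\Bigl(\frac{\log v-k-1/2}{2}\Bigr)\le\sqrt{2.13\,Lv},
\]
where we used $2\cosh^2(1/4)=2.127\ldots$. This proves \eqref{eq:main}.

\paragraph{Step 3: Restating the bound in terms of quantiles.}
Take $v=\overline W_t$. With or without the two extra terms in \eqref{eq:boundary}, inequality \eqref{eq:main} gives
\[
\{r:F(r)\le p\}\subseteq\{r:\widehat F_t(r)<p+\Bd_t(p)\}.
\]
Taking suprema proves \eqref{eq:upper}. If $Q(p)$ is not an atom, it belongs to the left set. The right set has no largest element, since $\widehat F_t$ is right-continuous, so the inequality is then strict.

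Finally, apply \eqref{eq:upper} to the rewards $-R_i$ at level $1-p$. At the point $-r$, their true and empirical CDFs equal $1-F(r-)$ and $\overline w_t-\widehat F_t(r-)$. Passing to left limits does not change the suprema that define quantiles. So their upper $(1-p)$-quantile is $-Q^-(p)$, and their lower empirical quantile at any level $c$ is $-\widehat Q_t(\overline w_t-c)$. The choice $c=1-p+\Bd_t(1-p)$ gives \eqref{eq:lower}, including the claim about strictness.\qed

\subsection{Proof of Proposition~\ref{prop:mix}}

Let $\kappa:=\int_0^\infty e^{-u^2/2}\dd u=1.253\ldots$, and let $\overline M_t$ be the average of $M_t(\lambda,q)$ against the probability density $(1+\lambda)e^{-\lambda^2/2-q}/(1+\kappa)$ on $(0,\infty)^2$. By Ville's inequality, with probability at least $1-\alpha$ we have $\overline M_t<1/\alpha$ for all $t$.

Fix $t$ and $r$, and put $s:=t(\widehat F_t(r)-F(r))$. We may assume that $s\ge0$. Restrict the average to $q\ge F(r)$, apply \eqref{eq:key}, and use
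\[
\int_{F(r)}^\infty e^{-\lambda t(q-F(r))-q}\dd q=\frac{e^{-F(r)}}{1+\lambda t}\ge\frac1{et(1+\lambda)}.
\]
This gives
\[
\frac1\alpha>\overline M_t\ge\frac1{e(1+\kappa)t}\int_{s/v}^\infty e^{\lambda s-\lambda^2v/2}\dd\lambda
=\frac{\kappa\,e^{s^2/(2v)}}{e(1+\kappa)\,t\sqrt v}\ge\frac{e^{s^2/(2v)}}{5t\sqrt v}.
\]
Solving for $s$ completes the proof.\qed

\end{document}
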